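# SENSING CAPACITY OVER ALL SENSING CHANNELS: EXACT BOUNDS FOR SUPPORT RECOVERY AND ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many noisy linear measurements a signal of linear sparsity requires when the sensing matrix may be designed freely under a power constraint. The answer has the same form in three problems: (A) exact support recovery with SNR of order $\log n$, (B) estimation of a sparse vector at high SNR, and (C) estimation of a row-sparse matrix at any SNR. If counting dimensions calls for $e$ measurements per signal dimension, and counting energy calls for $r$, then the sensing capacity is $1/\max\{r,\,e+r-er\}$. The converse rests on an inequality that holds for every matrix of every size. We show that incoherent tight frames are asymptotically its only extremizers. As consequences we obtain the asymptotic noise sensitivity of optimal linear encoders, and the asymptotic form of the conjecture that no frame withstands random erasures better than an equiangular tight frame.

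**keywords:** Sensing capacity; Compressed sensing; Support recovery; Noise sensitivity; Tight frames.

## I. INTRODUCTION

In imaging, sensor networks and multiple access, the projections applied to a sparse signal are often chosen by a designer who does not know which components will be active. Random projections are the usual choice. It is natural to ask how many sensors a better choice could save.

Aeron, Zhao and Saligrama [1] measure the efficiency of a sensing channel by its *sensing capacity*, the number of signal dimensions recovered per measurement. For i.i.d. and correlated Gaussian channels they bound it up to constants (see also [2]). A capacity theorem in Shannon's sense needs an exact value, with a converse that covers every design.

Earlier work follows two lines. The first analyzes particular ensembles. It includes support recovery with i.i.d. matrices [3], [4], mean squared error with Gaussian matrices [5], and replica predictions for random orthogonal matrices [6]. Linear estimation is understood for both ensembles [7], [8].

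The second line allows arbitrary matrices. Candès and Davenport [9] bound the risk up to constants. Wu and Verdú [10] show that a source with a fraction $\alpha$ of continuous components admits robust linear encoding above the measurement ratio $\alpha$, and not below it. The optimal design is known for Gaussian signals whose variances the designer knows [10], [11]. For random supports it has been approached by relaxations [12]. Haikin, Zamir and coauthors [13], [14] conjectured that no frame has better random subframes than an equiangular tight frame, and proved this for spectral moments of order at most four. The limiting spectrum of these subframes, the MANOVA law, is established in [15], [16]. To our knowledge no matching converse was available, even for a decoder that is told the support.

In this paper we first prove that converse and identify its extremizers. We then show that the sensing capacity, optimized over all channels, is
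$$C=\frac1{\Delta(e,r)},\qquad \Delta(e,r)=\max\{r,\ e+r-er\},$$
in each of the following problems. The support is unknown in all three, and $\alpha$ is the sparsity ratio.

| Problem | $e$ | $r$ |
|---|---|---|
| (A) Exact support, nonzero magnitudes at least $\beta$, $SNR=b\log n$ | $\alpha$ | $8/(b\beta^2)$ |
| (B) Mean squared error $\kappa/SNR$, as $SNR\to\infty$ | $\alpha$ | $\alpha/\kappa$ |
| (C) Row-sparse Gaussian matrix, error $d_0$, any $SNR$ | $\alpha-d_0$ | $(\alpha-d_0)/(d_0\,SNR)$ |

The decoders for (A) and (B) use exhaustive search, while the decoder for (C) runs in polynomial time. We do not determine the capacity for a single vector at fixed SNR.

## II. PROBLEM SET-UP

We observe
$$Y=GX+\sigma N,\qquad s=SNR=\sigma^{-2},$$
where $X\in\mathbb R^{n\times L}$, $G\in\mathbb R^{m\times n}$, and $N$ has i.i.d. $\mathcal N(0,1)$ entries. We call $G$ *admissible* if $\|G\|_F^2\le m$. This is the power of the i.i.d. channel in [1]. The matrix may be random, provided it is independent of $(X,N)$ and known to the decoder.

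We consider three signal models.

- **(A)** $L=1$, and $X$ is non-random with at most $\alpha n$ nonzero entries, each of magnitude at least $\beta$.
- **(B)** $L=1$, and the entries of $X$ are i.i.d. with law $(1-\alpha)P_d+\alpha P_c$. Here $P_d$ has finite support and $P_c$ has a density.
- **(C)** The variables $V_1,\dots,V_n\in[0,\bar v]$ are i.i.d. with positive mean. Given them, the rows of $X$ are independent with laws $\mathcal N(0,V_iI_L)$, and $L\to\infty$ with $n$ at any rate. Row-sparse matrices correspond to $V_i\sim\mathrm{Bernoulli}(\alpha)$.

Throughout, $0<\alpha<1$. In (A) a decoder fails if it outputs the wrong support, and we take the largest failure probability over $X$. In (B) and (C) it fails if $d(X,\hat X)=\|\hat X-X\|_F^2/(nL)$ exceeds $d_0$.

**Definition 2.1:** The $\epsilon$ sensing capacity $C_\epsilon$ is the supremum of $\lim n/m$ over sequences of admissible matrices and decoders whose failure probabilities have limit superior at most $\epsilon$.

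**Definition 2.2:** The sensing capacity is $C=\lim_{\epsilon\to0}C_\epsilon$.

We write $g_i$ for the columns of $G$, $G_T$ for the columns indexed by $T$, and $\Pi_T$ for the projection onto their span. The trace norm is $\|\cdot\|_*$, and $\|B\|_4^4=\sum_{ij}B_{ij}^4$. A *Haar* matrix has uniformly distributed orthonormal rows. A random set of *density* $\alpha$ contains each index independently with probability $\alpha$. "With high probability" means with probability tending to one as $n\to\infty$.

## III. A BOUND FOR ALL SENSING CHANNELS

In this section $X$ is as in (C), with any $L\ge1$, and the decoder is told $V=\mathrm{diag}(V_i)$. Define
$$M(\rho)=\mathbb E\frac{V_1}{1+\rho V_1},\qquad e(\rho)=\rho M(\rho),\qquad \gamma(\rho)=\frac1{M(\rho)}-\rho .$$
Thus $1-e=\gamma M$.

The map $\rho\mapsto\Delta(e(\rho),\rho/s)$ equals $1-(1-e(\rho))(1-\rho/s)$ for $\rho\le s$, and $\rho/s$ beyond. It is therefore an increasing bijection of $[0,\infty)$. Let $\rho_\delta$ be the preimage of $\delta$, and put $D_\delta=M(\rho_\delta)$. For $\delta\le1$,
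$$\rho_\delta\le s,\qquad (s+\gamma(\rho_\delta))\,e(\rho_\delta)=s\delta. \tag{1}$$

### III-A. Arbitrary Channel

Let $A=\sqrt s\,G$ have columns $a_i$, and set
$$W=AA^T,\quad K=I+AVA^T,\quad K_i=K-V_ia_ia_i^T,\quad \rho_i=a_i^TK_i^{-1}a_i .$$
The Sherman–Morrison formula gives $K^{-1}a_i=K_i^{-1}a_i/(1+V_i\rho_i)$. The posterior covariance $\Sigma_V=V-VA^TK^{-1}AV$ therefore has diagonal entries $V_i/(1+V_i\rho_i)$. Since $V_i$ is independent of $K_i$, the least mean distortion is
$$D(G)=\frac1n\mathbb E\operatorname{tr}\Sigma_V=\frac1n\sum_i\mathbb E M(\rho_i).$$
Averaging over $V_i$ also gives
$$\mathbb E[V_iK^{-1}a_i]=\mathbb E\big[K^{-1}a_i/\gamma(\rho_i)\big], \tag{2}$$
$$\mathbb E[a_i^TK^{-1}a_i\mid K_i]=\gamma(\rho_i)e(\rho_i),\qquad \mathbb E\operatorname{tr}K^{-1}=m-\sum_i\mathbb E\,e(\rho_i). \tag{3}$$
The last identity uses $K^{-1}AVA^T=I-K^{-1}$. It is the conservation law of [7], [11].

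**Lower Bound:** For a general matrix the $\rho_i$ need not concentrate. The following inequality takes the place of concentration.

**Lemma 3.1:** Fix $t>0$ and put
$$\psi(\rho)=\Big(s+2t-\frac{t^2}{\gamma(\rho)}\Big)e(\rho),\qquad f(x)=\frac{s+2t}{t+\sqrt{t^2+(s+2t)x}} .$$
Every admissible $G$ satisfies
$$\sum_i\mathbb E\psi(\rho_i)\le sm-2t\,(\operatorname{tr}f(W)-m)\le sm .$$

*Proof:* Let $F=f(W)$. By the definition of $f$, we have $FWF+2tF=(s+2t)I$. Put $u_i=Fa_i-t\,a_i/\gamma(\rho_i)$. Using (2) on the cross term and (3) on the last term,
$$\begin{aligned}0\le\sum_i\mathbb E\,u_i^TK^{-1}u_i&=\mathbb E\operatorname{tr}(K^{-1}FWF)-2t\,\mathbb E\operatorname{tr}\big(F(I-K^{-1})\big)+t^2\sum_i\mathbb E\frac{e(\rho_i)}{\gamma(\rho_i)}\\&=(s+2t)\,\mathbb E\operatorname{tr}K^{-1}-2t\operatorname{tr}F+t^2\sum_i\mathbb E\frac{e(\rho_i)}{\gamma(\rho_i)} .\end{aligned}$$
Substituting (3) for the trace gives the first inequality. The function $f$ is strictly convex and decreasing, and $f(s)=1$. Since $\operatorname{tr}W\le sm$, Jensen's inequality gives $\operatorname{tr}F\ge m$. ■

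**Lemma 3.2:** Let $0<\delta\le1$ and $t=\gamma(\rho_\delta)$. There is $c>0$ such that
$$\Psi(\rho):=M(\rho)-D_\delta+c\,(\psi(\rho)-s\delta)\ge0\qquad\text{for all }\rho\ge0.$$
If $V_1$ is not constant, equality holds only at $\rho_\delta$.

*Proof:* See section V-A. ■

For $\delta=m/n\le1$ the two lemmas give
$$D(G)-D_\delta\ \ge\ \frac1n\sum_i\mathbb E\Psi(\rho_i)+\frac{2ct}{n}\big(\operatorname{tr}f(W)-m\big)\ \ge\ 0. \tag{4}$$
For $\delta>1$, the bound $\rho_i\le\|a_i\|^2$ and convexity of the decreasing function $M$ give $D(G)\ge M(s\delta)=D_\delta$.

We also need a probability bound. For invertible $V$ we have $\Sigma_V=(V^{-1}+A^TA)^{-1}\preceq\bar vI$. Changing one $V_i$ is a rank-one change of $\Sigma_V$, so it changes the trace by at most $\bar v$. By continuity this holds for singular $V$ too. McDiarmid's inequality bounds each tail of $n^{-1}\operatorname{tr}\Sigma_V-D(G)$ at level $\theta$ by $\exp(-2n\theta^2/\bar v^2)$.

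Given $(V,Y)$, the error of any estimator is a shifted Gaussian with covariance $\Sigma_V\otimes I_L$. By Anderson's inequality the shift cannot make a small error more likely. For $\lambda_j\ge0$ and independent standard Gaussians $Z_j$,
$$\Pr\Big(\sum_j\lambda_j(Z_j^2-1)\le-x\Big)\le\exp\Big(-x^2\big/4\sum_j\lambda_j^2\Big).$$
Applying both tail bounds at level $\theta/2$ proves the following.

**Theorem 3.1:** For all $m,n$ and every admissible $G$,
$$D(G)\ge D_{m/n}.$$
Moreover, every estimator based on $(Y,V)$ satisfies, for $\theta>0$,
$$\Pr\big(d(X,\hat X)\le D_{m/n}-\theta\big)\le2\exp\big(-n\theta^2/16\bar v^2\big).$$

### III-B. Optimal Channels

**Upper Bound:** The bound is attained asymptotically, and the matrices attaining it can be described completely.

**Theorem 3.2:** Let $G$ be admissible with $m/n\to\delta\in(0,1)$. Then $D(G)\to D_\delta$ if there are orthogonal projections $P$ of rank $m$ with
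$$\|G^TG-P\|_*=o(n),\qquad \|P-\delta I\|_4^4=o(n). \tag{5}$$
If $V_1$ is not constant, (5) is also necessary.

*Proof:* See section V-B. ■

**Remark 3.1:** Condition (5) involves neither the SNR nor the law of $V_1$. It holds for all tight frames with equal column norms and vanishing coherence, and with high probability for Haar matrices. For Bernoulli variances, sufficiency was known under stronger incoherence conditions [15], [16]. The i.i.d. Gaussian channel needs $\delta=e+r$, where $r=\rho/s$ [7]. For $r\le1$, optimal design thus saves exactly $er$.

The case $s=1$, $V_i\sim v\cdot\mathrm{Bernoulli}(\alpha)$ will be used repeatedly. There $\Sigma_V=(I/v+G_T^TG_T)^{-1}$ on the support $T$, and $D=D_\delta$ solves
$$\delta=\Delta(\alpha-D/v,\ \alpha/D-1/v). \tag{6}$$
For $\alpha<\delta<1$, this solution is at most
$$\kappa_\delta=\frac{\alpha(1-\alpha)}{\delta-\alpha},$$
and it tends to $\kappa_\delta$ as $v\to\infty$.

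**Corollary 3.1:** Let $G$ be admissible with $m/n\to\delta\in(\alpha,1)$, and let $T$ have density $\alpha$. With high probability
$$n^{-1}\operatorname{tr}(G_T^TG_T)^{-1}\ge\kappa_\delta-o(1),$$
where the trace is infinite for a singular matrix. For each $s$, matrices satisfying (5) asymptotically maximize $n^{-1}\mathbb E\log\det(I+sG_T^TG_T)$.

*Proof:* The first claim follows from Theorem 3.1, concentration of $\operatorname{tr}\Sigma_V$, and (6) with $v$ large. In the second, the derivative in $s$ is $(\alpha-D(G))/s$ for $V_i\sim\mathrm{Bernoulli}(\alpha)$, and it is bounded. Integrate and use Theorems 3.1 and 3.2. ■

These are the MANOVA values of the noise amplification and the Shannon transform. The corollary therefore proves the conjecture of [13], [14] for these two measures in the proportional limit. It does not assert optimality at a fixed size.

## IV. SENSING CAPACITY

Our upper bounds use the following properties of Haar matrices.

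**Lemma 4.1:** Let $G$ be Haar with $m/n\to\delta\in(\alpha,1)$. Fix a vector $X$ and a set $T$ with $|T|\le(\alpha+o(1))n$. Fix also a sequence $\ell_n=o(n)$ and a family of $e^{O(n)}$ affine subspaces of dimension at most $(\alpha+o(1))n$. There is $c>0$ such that the following hold with high probability, uniformly in $X$ and $T$.

1. $\operatorname{dist}(GX,G\mathcal L)\ge c\operatorname{dist}(X,\mathcal L)$ for every $\mathcal L$ in the family.
2. $\|Gx\|\ge c\|x\|$ whenever $x$ has at most $cn$ nonzero entries outside $T$.
3. Uniformly over $S\subset T$ with $|T\setminus S|\le\ell_n$ and $\ell_n$-sparse $x$ vanishing on $S$,
$$\|(I-\Pi_S)Gx\|^2=(1+o(1))\frac{m-|T|}{n-|T|}\|x\|^2 .$$

*Proof:* See section V-C. ■

### IV-A. Support Recovery

Consider model (A) with $s=b\log n$, and put $r=8/(b\beta^2)$.

**Lower Bound:** Let $m\le\delta n$ with $\delta<\Delta(\alpha,r)$. Theorem 3.1 forces many columns to be weak once the interference from a random set of columns is suppressed.

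**Lemma 4.2:** There are $\alpha_2\in(0,\alpha)$ and $R<r$ with the following property. For each admissible $G$ one can choose $\alpha'\le\alpha_2$. Let $T\subset T_2$ be nested random sets of densities $\alpha'$ and $\alpha_2$, and put
$$b_i=(I+nG_TG_T^T)^{-1/2}g_i .$$
For each $\eta>0$, with high probability uniformly in $G$, some $J\subset T_2^c$ with $|J|\ge n/\log^3n$ satisfies one of the following.

1. $\|b_i\|^2\le1/n$ for all $i\in J$.
2. $0<\|b_i\|^2\le R$ and $|b_i^Tb_j|\le\eta\|b_i\|\|b_j\|$ for all distinct $i,j\in J$.

*Proof:* See section V-D. ■

Draw $X$ as follows. On $T_2$ its entries are independent $\mathcal N(n,n\sigma^2)$. Elsewhere they independently equal $\beta$ with probability $(\alpha-\alpha_2)/2$, and $0$ otherwise. This prior does not depend on $G$, and $X$ belongs to class (A) with high probability.

Reveal $T$, $T_2$ and $X_{T_2\setminus T}$. After subtracting known terms and whitening, the observation is
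$$\sqrt s\sum_{i\notin T_2}X_ib_i+N',$$
where $N'$ is standard Gaussian and independent of these $X_i$ and of the revealed data. Switching $X_i$ between $0$ and $\beta$ multiplies the likelihood by
$$\Lambda_i=\exp\big(w_i^TN'-\|w_i\|^2/2\big),\qquad w_i=\pm\beta\sqrt s\,b_i .$$

In case 1, each $\Lambda_i$ with $i\in J$ tends to one in probability. In case 2, we have $\|w_i\|^2\le8(R/r)\log n$. Hence $\Lambda_i\ge1$ whenever
$$w_i^TN'/\|w_i\|\ge\sqrt{2(R/r)\log n}. \tag{7}$$
Take $\eta<1-R/r$, and split $J$ into $\lfloor\log n\rfloor$ groups of size $n^{1-o(1)}$. By Slepian's comparison with Gaussians of common correlation $\eta$, any given group contains an index satisfying (7) with probability $1-o(1)$.

In both cases $\sum_{i\in J}\Lambda_i\to\infty$ in probability. The prior odds of each switch are bounded below, so the posterior probability of the true support tends to zero. Its expectation equals the expected sum of squared posterior probabilities. That sum bounds the square of any decoder's success probability, so every decoder fails with high probability.

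**Upper Bound:** Let $\delta>\Delta(\alpha,r)$. If $\delta>1$, take $G^TG=(m/n)I$ and threshold the magnitudes of the least squares estimate at $\beta/2$. This succeeds because $\delta>r$.

If $\delta<1$, take $G$ Haar. Choose $\theta>0$ with $(\delta-\alpha)/(1-\alpha)>(1+\theta)^2r$. Put $\tau^2=2\sigma^2\log n=r\beta^2/4$ and $\mathrm{RSS}(S)=\|(I-\Pi_S)Y\|^2$. Let $\hat T$ minimize
$$\mathrm{RSS}(S)+(1+\theta)^2\tau^2|S|\quad\text{subject to}\quad |S|\le\alpha n,\quad \mathrm{RSS}(S)\le2\sigma^2m .$$

With high probability $\|N\|^2\le2m$, so the true support $T$ is feasible. Put $\ell_1=|T\setminus\hat T|$ and $\ell_2=|\hat T\setminus T|$. Lemma 4.1(1), applied to coordinate subspaces, gives $c^2\beta^2\ell_1\le8\sigma^2m$. Optimality gives $\tau^2(\ell_2-\ell_1)\le2\sigma^2m$. Hence $\ell_1+\ell_2=O(n/\log n)$.

Let $S=T\cap\hat T$, and define
$$P_1=\Pi_T-\Pi_S,\qquad P_2=\Pi_{\hat T}-\Pi_S,\qquad P_3=\Pi_{T\cup\hat T}-\Pi_T .$$
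Fix a small $\eta>0$. There are at most $n^{\ell_1}$ choices of $P_1$ and $n^{\ell_2}$ choices of $P_3$. Chi-square tails and a union bound give, with high probability,
$$\sigma\|P_1N\|\le(1+\eta)\tau\sqrt{\ell_1},\qquad \|P_3Y\|=\sigma\|P_3N\|\le(1+\eta)\tau\sqrt{\ell_2}.$$
Lemma 4.1(3) gives $\|P_1GX\|\ge2(1+\theta)\tau\sqrt{\ell_1}$ and, by polarization, $\|P_2P_1\|\le\eta$. Since $P_2=P_2(P_1+P_3)$,
$$\|P_2Y\|^2\le2\eta\|P_1Y\|^2+(1+\eta)^3\tau^2\ell_2 .$$
Now $\mathrm{RSS}(\hat T)-\mathrm{RSS}(T)=\|P_1Y\|^2-\|P_2Y\|^2$. The objective at $\hat T$ therefore exceeds that at $T$ by at least
$$\tau^2\ell_1\big[(1-2\eta)(1+2\theta-\eta)^2-(1+\theta)^2\big]+\tau^2\ell_2\big[(1+\theta)^2-(1+\eta)^3\big].$$
Both brackets are positive for small $\eta$, so $\hat T=T$. We have proved the following.

**Theorem 4.1:** In model (A) with $SNR=b\log n$, for every $\epsilon\in(0,1)$,
$$C_\epsilon=1\Big/\Delta\Big(\alpha,\frac8{b\beta^2}\Big).$$

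**Remark 4.1:** For $\alpha<m/n<1$, the threshold is
$$\beta^2\,SNR=\frac{8(1-\alpha)}{m/n-\alpha}\log n .$$
This makes the trade-off $m=O(\alpha n)$, $SNR=O(\log n)$ of [1] exact for real-valued signals, and shows that no sensing channel improves on it.

### IV-B. Mean Squared Error for Vectors

Consider model (B) with $d_0=\kappa\sigma^2$.

**Lower Bound:** Let $m\le\delta n$ with $\delta<\Delta(\alpha,\alpha/\kappa)$. Choose a bounded set $B$ that avoids the atoms and on which the density of $P_c$ is bounded. We can make $\alpha'=\Pr(X_1\in B)$ arbitrarily close to $\alpha$. By (6), we can then choose $v$ so that $D_\delta>\kappa$ for unit SNR and $V_i\sim v\cdot\mathrm{Bernoulli}(\alpha')$.

Reveal $T=\{i:X_i\in B\}$, the entries $X_{T^c}$, and $U_i=X_i+\sigma\sqrt vZ_i$ for $i\in T$. Here the $Z_i$ are independent standard Gaussians. Let $\mathbb P$ be the law of $(T,X_{T^c},U,Z,N)$. Let $\mathbb Q$ be the law in which $Z$ is made independent of the other variables. Then
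$$\mathrm{KL}(\mathbb P\|\mathbb Q)=n\,\eta(\sigma),\qquad \eta(\sigma)=\alpha'\big[h(X_B+\sigma\sqrt vZ_1)-h(X_B)\big],$$
where $X_B$ is $X_1$ conditioned on $B$ and $h$ is differential entropy. The entropy $h(X_B)$ is finite. Entropy is upper semicontinuous under weak convergence with convergent second moments, so $\eta(\sigma)\to0$.

Under $\mathbb Q$, define $X_T=U-\sigma\sqrt vZ_T$ and $Y=GX+\sigma N$. Subtracting the revealed terms and dividing by $\sigma$ gives exactly the model of Section III at unit SNR. By Theorem 3.1, the success event has $\mathbb Q$-probability at most $2e^{-cn}$, with $c$ independent of $\sigma$. Data processing gives
$$\mathbb P(\text{success})\le\frac{n\eta(\sigma)+\log2}{cn-\log2}\longrightarrow\frac{\eta(\sigma)}c ,$$
which tends to zero with $\sigma$.

**Upper Bound:** Let $\delta>\Delta(\alpha,\alpha/\kappa)$. If $\delta>1$, take $G^TG=(m/n)I$. Round each least squares coordinate to an atom when it lies within $q\sigma$ of one. As $\sigma\to0$ and then $q\to\infty$, the limiting distortion divided by $\sigma^2$ tends to $\alpha/\delta<\kappa$.

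If $\delta<1$, then $\kappa_\delta<\kappa$, and we take $G$ Haar. A *pattern* assigns to each coordinate either an atom or the label "free", and so defines an affine subspace. Let $\hat X$ minimize $\|Y-Gx\|$ over all patterns with at most $\alpha n+n^{2/3}$ free coordinates. With high probability the true pattern has a free set $T$ of size $\alpha n\pm n^{2/3}$. Then $\|G(\hat X-X)\|\le2\sigma\|N\|$. By Lemma 4.1(1), $X$ is within $O(\sigma\sqrt n)$ of the selected subspace.

Thus only $O(\sigma n)$ coordinates are assigned an atom at distance at least $\sqrt\sigma$ from their true value. For small $\sigma$, any other wrongly assigned atom belongs to a continuous coordinate within $\sqrt\sigma$ of an atom. The number of coordinates wrongly declared free exceeds the number wrongly fixed by at most $2n^{2/3}$. With high probability, therefore, the two patterns differ on a set $J$ with $|J|\le\eta n$, where $\eta\to0$ as $\sigma\to0$.

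Let $X^\circ$ and $X'$ be the least squares estimates on $X+\mathbb R^T$ and $X+\mathbb R^{T\cup J}$. Optimality and Pythagoras' theorem give $\|G(\hat X-X')\|\le\|G(X^\circ-X')\|$. By Lemma 4.1(2),
$$c\|\hat X-X^\circ\|\le2\sigma\|(\Pi_{T\cup J}-\Pi_T)N\|=O\big(\sigma\sqrt{n\,\eta\log(1/\eta)}\big).$$
The last step is a chi-square union bound over $J$.

Finally, $X^\circ-X$ is Gaussian with covariance $\sigma^2(G_T^TG_T)^{-1}$, whose norm is at most $\sigma^2/c^2$. For every $v$,
$$(G_T^TG_T)^{-1}\preceq\big(1+1/(c^2v)\big)(I/v+G_T^TG_T)^{-1}.$$
Theorem 3.2, concentration and (6) now give $d(X,X^\circ)\le\sigma^2(\kappa_\delta+o(1))$ with high probability. So $\hat X$ succeeds for small $\sigma$.

**Theorem 4.2:** In model (B) with $d_0=\kappa/SNR$, for every $\epsilon\in(0,1)$,
$$\lim_{SNR\to\infty}C_\epsilon=1/\Delta(\alpha,\alpha/\kappa).$$

**Remark 4.2:** Suppose $P_c$ has finite variance. Projecting $\hat X$ onto the ball of radius $\sqrt{n(\mathbb EX_1^2+1)}$ turns the upper bound into a bound in expectation, by uniform integrability. Hence, for $\alpha<\delta<1$, the least mean squared error of a linear encoder, in the sense of [10], is
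$$\frac{\alpha(1-\alpha)}{\delta-\alpha}\cdot\frac{1+o(1)}{SNR}$$
as $n\to\infty$ and then $SNR\to\infty$. No design avoids the divergence at $\delta=\alpha$.

### IV-C. Mean Squared Error for Matrices

Consider model (C) at any fixed SNR, with $0<d_0<\mathbb EV_1$. Let $\rho_0$ solve $M(\rho_0)=d_0$, and put $\delta_0=\Delta(\rho_0d_0,\rho_0/s)$.

**Lower Bound:** If $\delta<\delta_0$, then $D_\delta>d_0$ and Theorem 3.1 applies.

**Upper Bound:** Let $\delta_0<\delta<1$. Take $G$ with $P=G^TG$ a projection satisfying (5). Given $V$, row $i$ of $G^TY$ has independent Gaussian entries of variance $\sum_jP_{ij}^2V_j+P_{ii}/s$. We have $\sum_{j\ne i}P_{ij}^2=P_{ii}-P_{ii}^2$. By (5), and because $L\to\infty$, the mean square of this row is
$$\delta^2V_i+\delta(1-\delta)\mathbb EV_1+\delta/s+o(1),$$
in $L^2$ on average over $i$. Solving for $V_i$ and clipping to $[0,\bar v]$ gives an estimate with $\mathbb E\|\hat V-V\|_F^2=o(n)$.

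Put $C_V=GVG^T+I/s$ and $H(V)=VG^TC_V^{-1}$, and output $H(\hat V)Y$. We have
$$\big(H(\hat V)-H(V)\big)Y=\big(I-H(\hat V)G\big)(\hat V-V)\,G^TC_V^{-1}Y .$$
The first factor has bounded norm. Given $V$, the entries of $G^TC_V^{-1}Y$ are Gaussian with variance at most $s$. By Cauchy–Schwarz, the expected squared norm of the difference is $o(nL)$. The distortion therefore tends in probability to that of the posterior mean $H(V)Y$, which is $D_\delta<d_0$.

For $\delta>\max(1,\delta_0)$, the same argument works with $G^TG=(m/n)I$.

**Theorem 4.3:** In model (C), for every SNR and every $\epsilon\in(0,1)$,
$$C_\epsilon=1/\Delta(\rho_0d_0,\ \rho_0/SNR).$$
For $V_i\sim\mathrm{Bernoulli}(\alpha)$, we have $\rho_0=(\alpha-d_0)/d_0$.

## V. APPENDIX

Below, $c$ and $C$ are positive constants independent of $n$.

### V-A. Proof of lemma 3.2

With $u=V_1/(1+\rho V_1)$, Cauchy–Schwarz gives
$$\gamma'=\frac{\operatorname{Var}u}{M^2}\ge0,\qquad \gamma''=\frac{2\big((\mathbb Eu^2)^2-\mathbb Eu\,\mathbb Eu^3\big)}{M^3}\le0 .$$
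Also $\gamma(0)>0$, so $\gamma(\rho)/\rho$ is strictly decreasing.

Write $p=\rho_\delta$, $k=\gamma'(p)$ and
$$c_0=s(t-pk)+t^2+p^2k .$$
Concavity gives $t-pk\ge\gamma(0)$, so $c_0>0$. By (1), $\psi(p)=s\delta$. Substitute $M=1/(\rho+\gamma)$ and $e=\rho/(\rho+\gamma)$, where $\gamma=\gamma(\rho)$. Expanding gives
$$\begin{aligned}&(\rho+\gamma)\big[c_0(M(\rho)-M(p))+(1+k)(\psi(\rho)-\psi(p))\big]\\&\qquad=(s+t-p)\big[t+k(\rho-p)-\gamma\big]+(1+k)\frac{(\gamma-t)(t\rho-p\gamma)}{\gamma}.\end{aligned}$$
The first term on the right is nonnegative, by $p\le s$ and concavity. In the second, both factors of the numerator are nonnegative for $\rho\ge p$ and nonpositive for $\rho\le p$. Both are nonzero when $\rho\ne p$ and $V_1$ is not constant. Take $c=(1+k)/c_0$. ■

### V-B. Proof of theorem 3.2

The derivative of $\operatorname{tr}\Sigma_V$ with respect to $A^TA$ is $-\Sigma_V^2$. A change of $o(n)$ in trace norm to $G^TG$ therefore changes $D(G)$ by $o(1)$. When $G^TG=P$, we have $W=sI$ and $\rho_i\le s$, and
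$$Q:=A^TK^{-1}A=sP(I+sPVP)^{-1}P,\qquad Q_{ii}=\frac{\rho_i}{1+V_i\rho_i}.$$

*Sufficiency.* We may assume $G^TG=P$. Put $P_0=P-\delta I$. A *word* is a product $w=P_0H_1P_0\cdots H_kP_0$ with $k\ge0$, where $H_j=\mathrm{diag}(h_j(V_i))$ and each $h_j(V_1)$ is bounded and centered. Each word has bounded operator norm. We show by induction on $k$ that
$$\mathbb E\|w\|_4^4=o(n). \tag{8}$$
The case $k=0$ is (5). Let $w^{(l)}$ be $w$ with $V_l$ resampled. Expanding the rank-one changes gives
$$|w_{ij}-w^{(l)}_{ij}|\le C\sum_{a,b}|a_{il}||b_{lj}|,$$
where $a,b$ range over the shorter words that are prefixes and suffixes of $w$. Write $\circ$ for the entrywise product, and recall that $\|a\circ a\|\le\|a\|^2$. The fourth-moment Efron–Stein inequality [17, Ch. 15] states that
$$\mathbb E(Z-\mathbb EZ)^4\le C\,\mathbb E\Big(\sum_l(Z-Z^{(l)})^2\Big)^2 .$$
Applied to each entry of $w$, it gives
$$\mathbb E\|w-\mathbb Ew\|_4^4\le C\sum_{a,b}\mathbb E\|(a\circ a)(b\circ b)\|_F^2\le C\sum_b\mathbb E\|b\|_4^4=o(n).$$
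For the mean, write $w=P_0H_1u$. Then
$$|\mathbb E(H_1u)_{lj}|=\big|\mathbb E\,h_1(V_l)(u_{lj}-u^{(l)}_{lj})\big|\le C\sum_{a,b}\mathbb E|a_{ll}||b_{lj}| ,$$
where $a,b$ are now prefixes and suffixes of $u$. Thus
$$\|\mathbb Ew\|_F^2\le C\sum_a\big(n\,\mathbb E\|a\|_4^4\big)^{1/2}=o(n).$$
The entries of $\mathbb Ew$ are bounded, so (8) follows.

The matrix $Q$ is uniformly approximable in operator norm by polynomials in $P$ and $V$. Center the diagonal factors and use $P_0^2=(1-2\delta)P_0+\delta(1-\delta)I$. Each polynomial then becomes a diagonal matrix $h(V)$ plus finitely many terms $h'(V)\,w\,h''(V)$, with $w$ a word.

By (8), on average over $i$, $Q_{ii}$ is arbitrarily close in $L^1$ to a function of $V_i$ that does not depend on $i$. The same is then true of $\rho_i$. Since $\rho_i$ is independent of $V_i$, there are numbers $\bar\rho_n$ with $n^{-1}\sum_i\mathbb E|\rho_i-\bar\rho_n|\to0$.

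Finally, $\operatorname{tr}Q=s\operatorname{tr}K^{-1}$ and (3) give $\sum_i\mathbb E(s+\gamma(\rho_i))e(\rho_i)=sm$. Hence $\bar\rho_n\to\rho_\delta$ and $D(G)\to D_\delta$.

*Necessity.* Suppose $D(G)\to D_\delta$, and let $t=\gamma(\rho_\delta)$. Both nonnegative terms in (4) tend to zero. The function $f$ exceeds its tangent at $s$ by at least $c\min(|x-s|,|x-s|^2)$. Together with $\operatorname{tr}W\le sm$, this gives $\|W-sI\|_*=o(n)$. This proves the first part of (5), and we may assume $G^TG=P$.

Strictness in Lemma 3.2 now gives
$$n^{-1}\sum_i\mathbb E(\rho_i-\rho_\delta)^2\to0. \tag{9}$$
Multiply (2) by $a_i^T$ and sum over $i$. By (9), $I-\mathbb EK^{-1}=(s/t)\,\mathbb EK^{-1}$ up to $o(\sqrt n)$ in Frobenius norm. Consequently
$$\Big\|\mathbb EQ-\frac{st}{s+t}P\Big\|_F^2=o(n). \tag{10}$$
Together with (1), (3) and (9), this gives $\sum_i(P_{ii}-\delta)^2=o(n)$.

For $j\ne i$, put $z_{ij}=a_i^T(K_i-V_ja_ja_j^T)^{-1}a_j$, which is independent of $V_j$. Sherman–Morrison gives
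$$|Q_{ij}|\le|z_{ij}|,\qquad \frac{\partial\rho_i}{\partial V_j}\le-\frac{z_{ij}^2}{(1+s\bar v)^2}.$$
Since $\operatorname{Var}V_j>0$, it follows that $-\operatorname{Cov}(\rho_i,V_j)\ge c(\mathbb EQ_{ij})^2$. Bessel's inequality yields
$$\operatorname{Var}\rho_i\ge c\sum_{j\ne i}(\mathbb EQ_{ij})^4 .$$
By (9) and (10), $\sum_{i\ne j}P_{ij}^4=o(n)$. ■

### V-C. Proof of lemma 4.1

Write $G=(HH^T)^{-1/2}H$, with $H$ standard Gaussian. With high probability, $\|Gx\|\ge\|Hx\|/(3\sqrt n)$ for all $x$.

Part 1 uses the small-ball argument of [10]. The distance $\operatorname{dist}(HX,H\mathcal L)$ has the law of $\operatorname{dist}(X,\mathcal L)\,\chi_\nu$, where $\nu=m-\dim\mathcal L\ge(\delta-\alpha)n/2$. The bound $\Pr(\chi_\nu^2\le x\nu)\le(ex)^{\nu/2}$ permits a union bound over the family when $x$ is a small constant.

For part 2, we have $\sigma_{\min}(H_S)\ge\sqrt m-\sqrt{|S|}-x$ except with probability $e^{-x^2/2}$. Take $x=(\sqrt\delta-\sqrt\alpha)\sqrt n/2$. For small $c$, a union bound covers all $S\supset T$ with $|S\setminus T|\le cn$.

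For part 3, the matrix $G^T(I-\Pi_S)G$ projects onto the intersection of the row space with $\mathbb R^{S^c}$. This is a uniformly random subspace of $\mathbb R^{S^c}$ of dimension $m-|S|$. For a fixed vector, a relative deviation $\eta$ from the claimed value has probability at most $2e^{-c(\eta)n}$. As in [18], a union bound over the $e^{o(n)}$ sets, supports and net points completes the proof. ■

### V-D. Proof of lemma 4.2

Work at unit SNR. Write $\rho_i(T,v)$ for $\rho_i$ when $V_j=v\,1\{j\in T\}$. It decreases in both $T$ and $v$. Let $\partial_j$ denote the value of a set function with $j$ included, minus its value with $j$ excluded.

Since $\delta<\Delta(\alpha,r)$, we can choose $0<\alpha_1<\alpha_2<\alpha$, $R<r$ and $v$ so that $\rho_\delta<R$ for $V_i\sim v\cdot\mathrm{Bernoulli}(\alpha_1)$.

*Many columns are weak.* Let $T_1$ have density $\alpha_1$ and indicators $\xi_i$. Put $\mu_i=v/(1+v\rho_i(T_1,v))$. Then $\mu_i$ does not depend on $\xi_i$, and $\operatorname{tr}\Sigma_V=\sum_i\xi_i\mu_i$. Moreover $0\le\partial_j\mu_i\le v$, and
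$$\sum_{i\ne j}\xi_i\,\partial_j\mu_i\le\partial_j\operatorname{tr}\Sigma_V\le v .$$
Hence $\sum_{i\ne j}\mathbb E\,\partial_j\mu_i\le v/\alpha_1$ for each $j$. It follows that
$$\mathbb E\Big(\sum_i(\xi_i-\alpha_1)\mu_i\Big)^2\le nv^2+\sum_j\sum_{i\ne j}\mathbb E[\partial_j\mu_i\,\partial_i\mu_j]=O(n).$$
We have $M(\rho_i)=\alpha_1\mu_i$. Theorem 3.1 and concentration of the trace therefore give, with high probability,
$$\sum_{i\notin T_1}M(\rho_i)=(1-\alpha_1)\operatorname{tr}\Sigma_V+o(n)\ge(1-\alpha_1)nD_\delta-o(n).$$
Since $D_\delta>M(R)$ and $M$ is bounded, at least $cn$ indices outside $T_1$ have $\rho_i(T_1,v)\le R$.

Couple $T_1\subset T\subset T_2$, where $T$ has any density $\alpha'\in[\alpha_1,\alpha_2]$. By monotonicity and independent thinning, the set
$$J_0=\{i\notin T_2:\ \|b_i\|^2=\rho_i(T,n)\le R\}$$
has linear size with high probability.

*Many weak columns are nearly orthogonal.* Put
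$$h_i=\log\big(1/n+\min(\rho_i(T,n),R)\big).$$
As $\alpha'$ runs over $[\alpha_1,\alpha_2]$, the sum $\sum_i\mathbb Eh_i$ decreases by $O(n\log n)$. Its derivative is $-\sum_{i,j}\mathbb E|\partial_jh_i|$. Choose $\alpha'$ at which this derivative has magnitude $O(n\log n)$.

Let $i,j\in J_0$ be distinct, with $\|b_i\|^2,\|b_j\|^2>1/n$. Adding $j$ to $T$ decreases $\rho_i$ by $(b_i^Tb_j)^2/(1/n+\|b_j\|^2)$. Therefore
$$|\partial_jh_i|\ge\frac{(b_i^Tb_j)^2}{4\|b_i\|^2\|b_j\|^2}.$$
By Markov's inequality, with high probability at most $n\log^2n$ such pairs have absolute correlation above $\eta$.

If half of $J_0$ has $\|b_i\|^2\le1/n$, case 1 holds. Otherwise Turán's theorem gives a subset of size $\Omega(n/\log^2n)$ containing no such pair, and case 2 holds. ■

## VI. REFERENCES

[1] S. Aeron, M. Zhao, and V. Saligrama, *Algorithms and bounds for sensing capacity and compressed sensing with applications to learning graphical models*, Information Theory and Applications Workshop, 2008.

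[2] S. Aeron, V. Saligrama, and M. Zhao, *Information theoretic bounds for compressed sensing*, IEEE Trans. Inform. Theory **56** (2010).

[3] W. Wang, M. J. Wainwright, and K. Ramchandran, *Information-theoretic limits on sparse signal recovery: Dense versus sparse measurement matrices*, IEEE Trans. Inform. Theory **56** (2010).

[4] J. Scarlett and V. Cevher, *Limits on support recovery with probabilistic models: An information-theoretic framework*, IEEE Trans. Inform. Theory **63** (2017).

[5] G. Reeves and H. D. Pfister, *The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact*, IEEE Trans. Inform. Theory **65** (2019).

[6] A. M. Tulino, G. Caire, S. Verdú, and S. Shamai, *Support recovery with sparsely sampled free random matrices*, IEEE Trans. Inform. Theory **59** (2013).

[7] D. Tse and S. Hanly, *Linear multiuser receivers: Effective interference, effective bandwidth and user capacity*, IEEE Trans. Inform. Theory **45** (1999).

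[8] M. Debbah, W. Hachem, P. Loubaton, and M. de Courville, *MMSE analysis of certain large isometric random precoded systems*, IEEE Trans. Inform. Theory **49** (2003).

[9] E. J. Candès and M. A. Davenport, *How well can we estimate a sparse vector?*, Appl. Comput. Harmon. Anal. **34** (2013).

[10] Y. Wu and S. Verdú, *Optimal phase transitions in compressed sensing*, IEEE Trans. Inform. Theory **58** (2012).

[11] P. Viswanath, V. Anantharam, and D. Tse, *Optimal sequences, power control, and user capacity of synchronous CDMA systems with linear MMSE multiuser receivers*, IEEE Trans. Inform. Theory **45** (1999).

[12] A. Shirazinia and S. Dey, *Power-constrained sparse Gaussian linear dimensionality reduction over noisy channels*, arXiv:1410.2090.

[13] M. Haikin and R. Zamir, *Analog coding of a source with erasures*, IEEE International Symposium on Information Theory, 2016.

[14] M. Haikin, M. Gavish, D. G. Mixon, and R. Zamir, *Asymptotic frame theory for analog coding*, Found. Trends Commun. Inform. Theory **18** (2021).

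[15] B. Farrell, *Limiting empirical singular value distribution of restrictions of discrete Fourier transform matrices*, J. Fourier Anal. Appl. **17** (2011).

[16] D. Kunisky, *Generic MANOVA limit theorems for products of projections*, preprint, 2023.

[17] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[18] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, *A simple proof of the restricted isometry property for random matrices*, Constr. Approx. **28** (2008).
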